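# Identifying Valid Instruments in Confounded Imitation Learning under Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When hidden confounders perturb an expert's actions for an unknown number of steps, a learner must decide which past states are valid instrumental variables (IVs). Zeng et al. (2025) give a necessary and sufficient criterion. It needs non-Gaussian noise in linear models. In nonlinear models it needs full-support transition noise and a non-degeneracy assumption on every wrong policy.

We give a trajectory-level criterion that needs none of these. The dynamics, the policy and the confounding mechanism are only measurable, and the dynamics may be deterministic. We assume instead that the action noise is as smooth as a Gaussian convolution and has one exponential tail. The criterion is then necessary and sufficient whenever no linear function of the action can be read exactly from a transition, which includes all dynamics that clip actions. For stationary trajectories we treat arbitrary dynamics. The only possible obstruction is an exactly linear, noise-free mode whose pole is zero or cancels a zero of the noise spectrum. For scalar Gaussian noise, the confounding duration is identifiable if and only if there is no such mode. We also give a consistent test with finite-sample level, and show that identification can fail with Laplace action noise.

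## 1 Introduction

Imitation learning estimates a policy from an expert's demonstrations. If an unrecorded disturbance, such as wind, acts on several consecutive actions, it influences both the current state and the current action. Regressing actions on states is then biased.

Swamy et al. (2022) remove this bias by using a past state as an IV, and Shao et al. (2025) use past histories. Both need the duration of the confounding, or a bound on it. A loose bound is costly, because older instruments are weaker. Zeng et al. (2025) introduced the Confounded Causal Imitation Learning (C2L) model, in which the duration is unknown. Their Auxiliary-Based (AB) Criterion accepts $s_k$ when a residual $a_t-l(s_t)$ is independent of $s_k$. Closely related criteria for static models are due to Guo et al. (2024, 2026), whose nonlinear results assume completeness and distributional non-degeneracy.

Two gaps remain. First, the nonlinear theorem of Zeng et al. assumes that the log-density of the residual and $s_k$ has a nonzero mixed derivative whenever $l$ is not the expert policy. For smooth positive densities, that derivative vanishes identically exactly under independence. The assumption therefore postulates that no wrong policy passes the test, and does not say which systems have this property. Second, their theorem requires transition noise with a positive density. This excludes deterministic dynamics, including the structural equations of Swamy et al.

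We address both gaps with three contributions.

1. We define a trajectory-level criterion and prove it necessary and sufficient for IV validity under a condition on the dynamics that does not involve the policy or the confounders (Theorem 2). For stationary trajectories we allow all dynamics and determine the only possible obstruction (Theorems 3 and 4).
2. We show that this obstruction is exact for identifying the duration under scalar Gaussian noise (Theorem 5). We also show that our smoothness assumption cannot simply be dropped (Example 2).
3. We turn the criterion into a consistent test with finite-sample level (Theorem 6).

Several ideas have earlier sources. Identification under confounding through Gaussian structure appears in Li et al. (2024), for jointly Gaussian errors, and in Burauel et al. (2024), for discrete confounders. Our analytic lemma uses growth bounds for entire functions, as in the classical proof of Cramér's decomposition theorem. The construction of a linear mode follows realization theory (Ho and Kalman, 1966). The resulting obstruction extends the common-root obstruction for ARMA models (Hannan, 1969) to nonlinear systems.

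## 2 Problem formalization

### 2.1 Preliminaries

An IV must be relevant to the treatment, have no direct effect on the outcome, and be exogenous. For past states, the second requirement holds by construction and the first can be checked directly. We therefore use *validity* to mean exogeneity.

A law on $\mathbb R^n$ is **G-smooth** if its characteristic function satisfies
$$|\chi(\omega)|\le Ke^{-c|\omega|^2}\qquad\text{for some }K,c>0.$$
Any law convolved with a nondegenerate Gaussian is G-smooth. The property passes to marginals and to invertible affine images. A G-smooth law has a real-analytic density, so it is equivalent to Lebesgue measure.

We write $x_{i:j}=(x_i,\dots,x_j)$, and $\mathrm i$ for the imaginary unit. Identities between random variables hold almost surely.

### 2.2 Confounded causal imitation learning models

States lie in a standard Borel space $\mathcal S$ and actions in $\mathbb R^p$. They satisfy
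$$
s_{j+1}=P(s_j,a_j,e^s_{j+1}),\qquad a_j=\pi(s_j)+\varepsilon_j,\qquad
\varepsilon_j=h(u_j,\dots,u_{j-\tau})+e^a_j. \tag{1}
$$
The sequences $u,e^a,e^s$ are i.i.d. and mutually independent. The plant $P$, the policy $\pi$ and the function $h$ are measurable, and $\tau$ is unknown. The noise $\varepsilon_j$ has mean zero and finite variance. Put $\Gamma_m=\mathbb E[\varepsilon_m\varepsilon_0^\top]$. Zeng et al. take $e^s$ to be additive. Here it may enter in any way, or be absent.

We consider two regimes. In each, $\mathcal G_0$ is the full past and $\mathcal H_0$ is the observed past.

- **Episodic.** We observe times $0,\dots,t$, with $t\ge\max(\tau,1)$. The field $\mathcal G_0=\sigma(s_0,u_{-\tau:-1})$ is independent of $(u_j,e^a_j,e^s_{j+1})_{j\ge0}$, and $\mathcal H_0=\sigma(s_0)$. The initial state may be deterministic or confounded.
- **Stationary.** Time runs over $\mathbb Z$, and $s_j$ is a fixed measurable function of $(\varepsilon_i,e^s_{i+1})_{i<j}$. We set $\mathcal G_j=\sigma(u_i,e^a_i,e^s_{i+1}:i<j)$ and $\mathcal H_j=\sigma(s_i,a_{i-1}:i\le j)$.

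A past state $s_k$ is **valid** for $s_t\to a_t$ if $s_k\perp\!\!\!\perp\varepsilon_t$. Every $s_k$ with $k\le t-\tau$ is valid.

**Our goal** is to decide validity, and to recover $\tau$, from the law of the demonstrations.

## 3 Identifiability of the valid IV

The AB Criterion examines one residual. We examine the whole residual sequence. All proofs are in the Appendix.

**Definition 1 (Trajectory-level AB Criterion, or TAB Criterion).** For measurable $l:\mathcal S\to\mathbb R^p$, let $R_j=a_j-l(s_j)$. Call $l$ *admissible* if these residuals are square-integrable and the following hold.

- **(C1)** For each observed $j\ge1$, $\;R_j\perp\!\!\!\perp s_{1:j}\mid(s_0,R_{0:j-1})$.
- **(C2)** For each observed $j\ge0$, the law of $R_{0:j}$ given $s_0$ is almost surely G-smooth.
- **(C3)** $\mathbb E[R_n\mid\mathcal H_0]=0$, for $n=t$ in the episodic regime and for some $n\ge0$ in the stationary regime.

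The state $s_k$ *satisfies the TAB Criterion* if $R_t\perp\!\!\!\perp s_k$ for some admissible $l$.

These conditions involve only observed variables. Condition (C1) is automatic for deterministic plants.

**Assumption 1 (Smooth Action Noise).**

(i) For each observed $n\ge0$, the law of $\varepsilon_{0:n}$ given $\mathcal G_0$ is G-smooth, with nonrandom constants $K_n,c_n$.

(ii) For each coordinate $r$ there is $\theta_r\ne0$ with $\mathbb E\exp(\theta_r\varepsilon_0^r)<\infty$.

Part (i) holds for every $h$ and every confounder law if $e^a$ contains an independent nondegenerate Gaussian summand, however small. It also holds with $e^a=0$ if $h$ is linear, $u$ is Gaussian, and the contribution of $u_j$ to $\varepsilon_j$ is nondegenerate. Part (ii) restricts only one tail of each coordinate. Part (i) implies the following full-support property.

**(F)** For each observed $n\ge0$, the law of $\varepsilon_{0:n}$ given $\mathcal G_0$ is equivalent to Lebesgue measure.

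**Theorem 1 (Necessary Condition for IV Validity).** *Under Assumption 1, $\pi$ is admissible. Hence every valid $s_k$ satisfies the TAB Criterion.*

For sufficiency we describe all admissible policies. The first step is that a nonlinear shear destroys G-smoothness.

**Lemma 1 (Rigidity of Shears).** *Let $X\in\mathbb R^n$ and $Y\in\mathbb R$ be random, with $\mathbb Ee^{\theta Y}<\infty$ for some $\theta\ne0$. Let $D:\mathbb R^n\to\mathbb R$ be measurable. If both $(X,Y)$ and $(X,Y+D(X))$ are G-smooth, then $D$ is almost everywhere equal to an affine function.*

Write $\delta=\pi-l$, so that $R_j=\varepsilon_j+\delta(s_j)$. Call $\delta$ an **affine read-out** if, for each observed $j\ge0$, there are measurable vector functions $\alpha_j$ and matrix functions $C_{j,i}$ with
$$
\delta(s_j)=\alpha_j(s_0)+\sum_{i=0}^{j-1}C_{j,i}(s_0)\,\varepsilon_i. \tag{2}
$$

**Lemma 2 (Characterization of Residual Sequences).** *Under Assumption 1, a measurable $l$ satisfies (C1) and (C2) if and only if $\pi-l$ is an affine read-out.*

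A nonzero coefficient $C_{j,i}$ requires the state to store a linear function of an action exactly. Many plants cannot do so.

**Definition 2 (Lossy Plant).** The plant is *lossy* if there are no state $s$, vector $b\in\mathbb R^p\setminus\{0\}$ and measurable $g$ such that $g(P(s,a,e))=b^\top a$ for almost every $(a,e)$. Here $a$ carries Lebesgue measure and $e$ has the law of $e^s$.

Each of the following makes a plant lossy.

- For each $s$, the map $P(s,a,e)$ does not vary with $a$ on some set of actions of positive measure. Then $b^\top a$ would be constant on that set. This covers clipping to a box, dead zones and quantization, with $a_j$ recorded before these operations.
- The state space is countable. Then $b^\top a$ would take countably many values outside a null set.
- The transition noise is additive with a positive density. Then $g$ would be almost everywhere constant.

**Theorem 2 (Necessary and Sufficient Condition for Lossy Plants).** *Consider an episodic model with a lossy plant, under Assumption 1. Every admissible $l$ satisfies $l(s_t)=\pi(s_t)$. The state $s_k$ satisfies the TAB Criterion if and only if it is valid.*

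**Remark 1.** If $e^s$ is additive with a positive density, the same conclusion holds after deleting both Assumption 1 and (C2). This covers the finite-variance models in the nonlinear theorem of Zeng et al., without their non-degeneracy assumption. That case is essentially back-door adjustment, and we include it for comparison. The substance of Theorem 2 is that transition noise is not needed.

We now remove the condition on the plant.

**Definition 3 (Forgetful Linear Mode).** In a stationary model, a *forgetful linear mode* is a function $\varphi:\mathcal S\to\mathbb C$ with $0<\mathbb E|\varphi(s_0)|^2<\infty$ such that, for some $\lambda\in\mathbb C$, $b\in\mathbb C^p$ and $n\ge0$,
$$
\varphi(s_{j+1})=\lambda\varphi(s_j)+b^\top\varepsilon_j,\qquad \mathbb E[\varphi(s_n)\mid\mathcal H_0]=0. \tag{3}
$$

**Lemma 3 (Extraction of a Linear Mode).** *Consider a stationary model satisfying (F). Let $\delta$ be an affine read-out with $0<\mathbb E|\delta(s_0)|^2<\infty$ and $\mathbb E[\delta(s_n)\mid\mathcal H_0]=0$ for some $n\ge 0$. Then the model has a forgetful linear mode.*

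**Theorem 3 (Necessary and Sufficient Condition for Arbitrary Plants).** *Consider a stationary model under Assumption 1. Up to null sets, $\pi$ is the only admissible policy if and only if there is no forgetful linear mode. In that case, $s_k$ satisfies the TAB Criterion if and only if it is valid.*

No bound on $\tau$ and no completeness condition is needed. The next result shows how restrictive (3) is. Let $\Phi(z)=\sum_{|m|\le\tau}\Gamma_mz^{-m}$.

**Proposition 1 (Ruling Out Forgetful Modes).** *Suppose a stationary model satisfies (F) and has a forgetful linear mode. Then:*

*(a) $b\ne0$, and either $\lambda=0$ or $b^\top\Phi(\lambda)=0$.*

*(b) The plant is not lossy.*

*(c) If the closed loop is $s_{j+1}=As_j+B\varepsilon_j+e^s_{j+1}$ on $\mathbb R^d$, then $\lambda$ is an eigenvalue of $A$.*

*(d) If the closed loop is $s_{j+1}=F(s_j)+B\varepsilon_j$ on $\mathbb R^p$, with $B$ invertible, then $c^\top F(s)-\lambda c^\top s$ is almost everywhere constant for some $c\in\mathbb C^p\setminus\{0\}$.*

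Thus Theorem 3 decides validity for every linear closed loop with no pole at zero or at a root of $\det\Phi$. It also does so for every scalar system of type (d) with non-affine $F$.

**Corollary 1 (Recovery of the Duration).** *Suppose Theorem 2 applies, or Theorem 3 applies and there is no forgetful linear mode. If $\Gamma_\tau\neq0$, then for every admissible $l$,*
$$\tau=\max\{m:\mathbb E[R_tR_{t-m}^\top]\ne0\}.$$

For scalar linear $h$, the condition $\Gamma_\tau\ne0$ holds when $u$ is nonconstant and the first and last coefficients are nonzero.

For invertible linear confounding, smoothness and exponential tails are unnecessary. As in Hannan and Rissanen (1982), we use the observable innovations $w_j=a_j-\mathbb E[a_j\mid\mathcal H_j]$.

**Theorem 4 (Necessary and Sufficient Condition without Smoothness).** *Consider a stationary model with $\varepsilon_j=u_j+\sum_{i=1}^\tau\Theta_iu_{j-i}$. Suppose $u_j$ has mean zero, finite variance and a positive density, and is a measurable function of $(\varepsilon_i)_{i\le j}$. Suppose there is no forgetful linear mode. Then $s_k$ is valid if and only if there are a measurable $l$, an integer $q$ and matrices $\Psi_i$ such that*
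$$R_t=w_t+\sum_{i=1}^q\Psi_iw_{t-i}\qquad\text{and}\qquad R_t\perp\!\!\!\perp s_k.$$

The measurability condition holds for $\varepsilon_j=u_j+\dots+u_{j-\tau}$. Indeed, differences of $\varepsilon$ determine $u_j-u_{j-m(\tau+1)}$ for all $m\ge1$, and averaging over $m$ gives $u_j$.

Finally, in the scalar Gaussian case no other method can overcome the obstruction. Let $\tau^*=\max\{m:\Gamma_m\ne0\}$. For Gaussian noise, $\mathcal H_k$ is independent of $\varepsilon_t$ exactly when $k\le t-\tau^*$.

**Theorem 5 (Exact Identifiability under Scalar Gaussian Noise).** *Consider a stationary model with $p=1$, in which $\varepsilon$ is a Gaussian process and $e^a$ is nondegenerate Gaussian. The following are equivalent.*

*(a) There is no forgetful linear mode.*

*(b) All stationary models satisfying Assumption 1, with the same plant and the same trajectory law, have the same $\tau^*$.*

## 4 Confounded causal imitation learning framework

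We keep the two-stage design of Zeng et al. and replace its test. Suppose we have $N$ independent episodes from a model covered by Theorem 2. In this section we also assume the following.

- $\mathcal S=\mathbb R^d$, and the transition noise can be computed from the data. This holds if it is absent, or if it is additive and the plant is known.
- Constants $K=K_t$ and $c=c_t$ for Assumption 1 are known. For Gaussian $e^a$, a positive lower bound on its covariance suffices.
- $\pi$ belongs to a class $\Pi$ of continuous policies that is compact under locally uniform convergence.

### 4.1 Stage I: Finding the valid IV

Fix $k$. Enumerate the following discrepancies as $V_1(l),V_2(l),\dots$ First, for rational $\omega$ and half-open dyadic cubes $Q$, take
$$
\Big(\big|\mathbb E[1_Q(s_0)e^{\mathrm i\omega\cdot R_{0:t}}]\big|-\min(1,Ke^{-c|\omega|^2})\,\mathbb P(s_0\in Q)\Big)_+.
$$
Second, for rational $\omega,\omega'$, take
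$$
\big|\mathbb Ee^{\mathrm i(\omega\cdot X+\omega'\cdot Y)}-\mathbb Ee^{\mathrm i\omega\cdot X}\,\mathbb Ee^{\mathrm i\omega'\cdot Y}\big|,
$$
where $(X,Y)$ ranges over $\big((s_0,R_{0:t}),e^s_{1:t}\big)$, $(R_t,s_0)$ and $(R_t,s_k)$.

Let $\Delta_k(l)=\sum_m2^{-m}V_m(l)$, and let $\widehat\Delta_k$ be its empirical version. Accept $s_k$ when
$$
\min_{l\in\Pi}\widehat\Delta_k(l)\le\frac{3+\sqrt{18\log(1/\alpha)}}{\sqrt N}.
$$

**Theorem 6 (Level and Consistency).** *For every $N$, a valid $s_k$ is rejected with probability at most $\alpha$. With $\alpha=N^{-2}$, almost surely the accepted states are exactly the valid ones for all large $N$.*

### 4.2 Stage II: Learning the policy

The most recent accepted state that is relevant can be passed to an IV policy learner, such as ResiduIL (Swamy et al., 2022). Stage I also supplies a policy directly. For valid $s_k$, the proof of Theorem 6 shows that every limit point $l$ of the minimizers has $l(s_t)-\pi(s_t)$ constant. The condition $\mathbb ER_t=0$ fixes this constant.

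## 5 Examples

Each example gives two stationary models with the same plant and the same trajectory law. The state $s_{t-1}$ is relevant in both and valid in only one, so no criterion can be correct for both. Throughout, the $v_j$ are independent standard normal variables.

### 5.1 The mode condition cannot be dropped

**Example 1.** Let $s_{j+1}=a_j$ and $a_j=v_j+v_{j-1}+v'_j$, where $v'$ is an independent copy of $v$. Then $\operatorname{Cov}(s_t,s_{t-1})=1$.

With $\pi=0$ and $\varepsilon_j=a_j$, the state $s_{t-1}=a_{t-2}$ is valid. With $\pi(s)=s/2$ and $\varepsilon_j=a_j-a_{j-1}/2$, it is invalid, since $\operatorname{Cov}(\varepsilon_t,s_{t-1})=-1/2$. Both models satisfy Assumption 1, and $\varphi(s)=s$ is a forgetful linear mode in both.

### 5.2 Gaussian action noise cannot be replaced by Laplace noise

**Example 2.** Let $x'_j,y_j$ be i.i.d. with the logistic density $f$, independent of $v$. Put $z_j=v_j+v_{j-1}$ and $x_j=z_j+x'_j$. Let $a_j=(x_j,y_j)$ and $s_{j+1}=\sin a_j^1$. This plant is lossy. For $\theta\in\{0,1\}$, the same trajectory arises from
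$$
\pi_\theta(s)=(0,-\theta s),\qquad \varepsilon_j=(x_j,\;y_j+\theta\sin x_{j-1}).
$$
We have $\operatorname{Cov}(s_t,s_{t-1})=(\mathbb E\cos x'_0)^2e^{-2}\sinh1\neq0$. Hence $s_{t-1}$ is relevant, valid for $\theta=0$, and invalid for $\theta=1$.

Both noises have the form (1) with the same Laplace law for $e^a$. To see this, condition on $v$. The pairs $(x'_j,\,y_{j+1}+\theta\sin x_j)$ are then independent, with densities $\rho_{z_j}$, where
$$\rho_z(x,y)=f(x)\,f(y-\theta\sin(z+x)).$$
Each ratio $f^{(m)}/f$ is bounded. So the derivatives of $\rho_z$ of order at most four are bounded in modulus by $M\rho_z$, with $M$ independent of $z$ and $\theta$. For a small fixed $\sigma>0$, the function
$$(1-\sigma^2\partial_x^2)(1-\sigma^2\partial_y^2)\rho_z$$
is therefore a probability density. Taking Fourier transforms shows that its convolution with two independent Laplace laws of scale $\sigma$ is $\rho_z$.

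Draw $(A_j,B_j)$ from this density as a measurable function of $z_j$ and an independent uniform variable $U_j$. The process $\varepsilon_j$ has the same law as $(z_j+A_j,B_{j-1})+e^a_j$, where $e^a$ has i.i.d. Laplace coordinates. This is (1) with $u_j=(v_j,U_j)$ and $\tau=2$.

## 6 Conclusion

Smooth action noise makes IV validity identifiable in C2L models without transition noise, non-Gaussianity, completeness, or an assumption about wrong policies. For stationary trajectories, only a forgetful linear mode can prevent this.

The criterion uses whole trajectories, whereas the AB Criterion uses three variables. The converse for the duration is proved only for scalar Gaussian noise. We give no rate for the power of the test and have not evaluated it empirically.

## References

- P. Burauel, F. Eberhardt, M. Besserve (2024). Controlling for discrete unmeasured confounding in nonlinear causal models. arXiv:2408.05647.
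- X. Guo, Z. Li, B. Huang, Y. Zeng, Z. Geng, F. Xie (2024). Testability of instrumental variables in additive nonlinear, non-constant effects models. arXiv:2411.12184.
- X. Guo, F. Xie, B. Tang, et al. (2026). Testing the validity of instrumental variable sets in causal additive models with non-constant effects. arXiv:2608.19771.
- E. J. Hannan (1969). The identification of vector mixed autoregressive-moving average systems. *Biometrika* 56.
- E. J. Hannan, J. Rissanen (1982). Recursive estimation of mixed autoregressive-moving average order. *Biometrika* 69.
- B. L. Ho, R. E. Kalman (1966). Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14.
- C. Li, X. Shen, W. Pan (2024). Nonlinear causal discovery with confounders. *JASA* 119.
- C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- D. Shao, T. Kleine Buening, M. Kwiatkowska (2025). Causal imitation learning under expert-observable and expert-unobservable confounding. arXiv:2502.07656.
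- G. Swamy, S. Choudhury, J. A. Bagnell, Z. S. Wu (2022). Causal imitation learning under temporally correlated noise. *ICML*.
- Y. Zeng, S. Nie, F. Xie, L. Huang, P. Wu, Z. Geng (2025). Confounded causal imitation learning with instrumental variables. arXiv:2507.17309.

## Appendix A: Proofs

In the stationary regime, an identity such as $\mathbb E[R_n\mid\mathcal H_0]=0$ persists for all larger $n$, by stationarity and the tower property. We use this without comment.

### A.1 Proof of Theorem 1

For $l=\pi$ we have $R_j=\varepsilon_j$. Given $(s_0,\varepsilon_{0:j-1})$, the states $s_{1:j}$ are functions of $e^s_{1:j}$, which is independent of $(s_0,\varepsilon_{0:j})$. This gives (C1). Averaging the bound in Assumption 1(i) conditionally on $s_0$ gives (C2). For $n\ge\tau$, the variable $\varepsilon_n$ is centered and independent of $\mathcal G_0$, which gives (C3). ∎

### A.2 Proof of Lemma 1

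Let $\chi$ and $\chi'$ be the characteristic functions of $(X,Y)$ and $(X,Y+D(X))$. Let $\gamma_n$ be the constant in the Fourier inversion formula. For $z\in\mathbb C^n$ and $\xi\in\mathbb R$, define
$$
f(z,\xi)=\gamma_n\int e^{-\mathrm i\omega\cdot z}\chi(\omega,\xi)\,d\omega,\qquad
g(z,\xi)=\gamma_n\int e^{-\mathrm i\omega\cdot z}\chi'(\omega,\xi)\,d\omega.
$$
Both are jointly continuous and entire in $z$. Completing the square gives
$$
|f(z,\xi)|,\ |g(z,\xi)|\le K'e^{\kappa|z|^2}, \tag{4}
$$
with $K'$ and $\kappa$ **independent of $\xi$**.

Let $\rho=f(\cdot,0)$ be the density of $X$. By Fourier inversion, $f(x,\xi)=\rho(x)\,\mathbb E[e^{\mathrm i\xi Y}\mid X=x]$ for almost every real $x$, and similarly for $g$. Take rational $\xi$ first and then use continuity. Outside a single null set of $x$, we obtain
$$
g(x,\xi)=e^{\mathrm i\xi D(x)}f(x,\xi)\qquad\text{for all }\xi\in\mathbb R. \tag{5}
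$$

*Step 1: local analyticity.* Choose $x_0$ with $\rho(x_0)>0$. There are a complex ball $U$ about $x_0$ and $\xi_0>0$ such that $f\ne0$ and $|g/f-1|<1$ on $U\times[0,\xi_0]$. Let $L$ be the principal logarithm of $g/f$ there.

For almost every real $x\in U$, the function $\xi\mapsto L(x,\xi)-\mathrm i\xi D(x)$ is continuous, vanishes at $0$, and has exponential equal to $1$. It is therefore zero. So $D$ agrees almost everywhere on $U\cap\mathbb R^n$ with the holomorphic function $\widetilde D=L(\cdot,\xi_0)/(\mathrm i\xi_0)$. By (5) and the identity theorem,
$$
g=e^{\mathrm i\xi\widetilde D}f\qquad\text{on }U\times\mathbb R. \tag{6}
$$

*Step 2: large frequencies.* The function $\zeta\mapsto\mathbb Ee^{\mathrm i\zeta Y}$ is holomorphic on an open strip bordering $\mathbb R$ and continuous up to $\mathbb R$. By Schwarz reflection, it cannot vanish on a real interval. So there are positive $\xi_m\to\infty$, $m\ge1$, with $\int f(x,\xi_m)\,dx=\chi(0,\xi_m)\neq0$. Each $f(\cdot,\xi_m)$ is then a nonzero analytic function. Hence almost every real $x\in U$ satisfies $f(x,\xi_m)\ne0$ for all $m$. Fix such an $x$ and a real unit vector $v$.

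*Step 3: continuation along a line.* Put $F_\xi(\zeta)=f(x+\zeta v,\xi)$ and $G_\xi(\zeta)=g(x+\zeta v,\xi)$. Near $0$, put $d(\zeta)=\widetilde D(x+\zeta v)$. By (6), for every integer $N\ge1$,
$$
G_{\xi_0}/F_{\xi_0}=(G_{\xi_0/N}/F_{\xi_0/N})^N
$$
near $0$, and hence as meromorphic functions on $\mathbb C$. The order of each zero or pole of the left side is divisible by every $N$, so there are none. The left side thus has an entire logarithm, and $d$ extends to an entire function. By the identity theorem, $G_\xi=e^{\mathrm i\xi d}F_\xi$ on $\mathbb C$ for all real $\xi$.

*Step 4: growth.* Let $\langle\cdot\rangle_r$ denote the mean over $|\zeta|=r$, and let $y_-=\max(-y,0)$. For $\xi>0$, on that circle, (4) gives
$$
\log|F_\xi|+\xi(\operatorname{Im}d)_-=\log\max(|F_\xi|,|G_\xi|)\le\log K'+\kappa(|x|+r)^2.
$$
Jensen's formula gives $\langle\log|F_{\xi_m}|\rangle_r\ge\log|F_{\xi_m}(0)|>-\infty$. Therefore
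$$
\limsup_{r\to\infty}r^{-2}\langle(\operatorname{Im}d)_-\rangle_r\le\kappa/\xi_m
$$
for every $m$, and the left side is zero. Since $\langle\operatorname{Im}d\rangle_r=\operatorname{Im}d(0)$, we get $\langle|\operatorname{Im}d|\rangle_r=o(r^2)$.

Let $d_2$ be the second Taylor coefficient of $d$. The second Fourier coefficient of $\operatorname{Im}d$ on the circle is $d_2r^2/(2\mathrm i)$. Thus $|d_2|r^2\le2\langle|\operatorname{Im}d|\rangle_r$, and $d_2=0$.

This holds for all $v$ and almost all real $x\in U$. So the Hessian of $\widetilde D$ vanishes, and $\widetilde D$ is affine. Identity (6) now extends to all of $\mathbb C^n$. For almost every real $x$ we have $\rho(x)>0$, so $f(x,\xi)\neq0$ for small $\xi$. Comparing (5) with (6) for these $\xi$ gives $D(x)=\widetilde D(x)$. ∎

### A.3 Proof of Lemma 2

Suppose (2) holds up to index $j$. Given $s_0$, the vector $R_{0:j}$ is then an affine function of $\varepsilon_{0:j}$, with a unit lower triangular matrix. In particular,
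$$
\sigma(s_0,R_{0:j})=\sigma(s_0,\varepsilon_{0:j})\quad\text{up to null sets.} \tag{7}
$$
If $\delta$ is an affine read-out, (C1) and (C2) therefore transfer from $\pi$ to $l$.

Conversely, assume (C1) and (C2). We prove (2) by induction, starting from $\alpha_0=\delta$. Suppose it holds below $j$. Put
$$X=\varepsilon_{0:j-1},\qquad\mathcal A=\sigma(s_0,X),\qquad\mathcal B=\mathcal A\vee\sigma(s_{1:j}).$$
Fix a coordinate $r$. Use (7) at index $j-1$, and (C1) for both $l$ and $\pi$. For real $\xi$,
$$
\mathbb E[e^{\mathrm i\xi R_j^r}\mid\mathcal A]
=\mathbb E[e^{\mathrm i\xi R_j^r}\mid\mathcal B]
=e^{\mathrm i\xi\delta^r(s_j)}\,\mathbb E[e^{\mathrm i\xi\varepsilon_j^r}\mid\mathcal A]. \tag{8}
$$
Along $\xi=1/m$, the last conditional expectation tends to $1$ almost surely. Let $q_m$ be the ratio of the first expectation to the last. Then $\delta^r(s_j)=\lim_m m(q_m-1)/\mathrm i$ is $\mathcal A$-measurable. Write it as $D(s_0,X)$.

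Now condition on a typical value of $s_0$. By Assumption 1, $(X,\varepsilon_j^r)$ is G-smooth and $e^{\theta_r\varepsilon_j^r}$ is integrable. The vector $(X,\varepsilon_j^r+D(s_0,X))$ is an invertible affine image of $(R_{0:j-1},R_j^r)$, so it is G-smooth by (C2). Lemma 1 shows that $D(s_0,\cdot)$ is almost everywhere affine.

Its coefficients are fixed linear combinations of its integrals against $1$ and the coordinate functions over the unit cube. They are therefore measurable in $s_0$. This proves (2) at index $j$. ∎

### A.4 Proof of Theorem 2 and Remark 1

Let $l$ satisfy (C1) and (C2), so that (2) holds. Fix $i<j$ and a typical $s_0$, and let $b^\top$ be a row of $C_{j,i}(s_0)$. Given $s_0$, the law of $\varepsilon_{0:j-1}$ is equivalent to Lebesgue measure, and $e^s_{1:j}$ is independent of it.

By Fubini's theorem, we can fix all these inputs except $(\varepsilon_i,e^s_{i+1})$ so that (2) holds for almost every value of that pair. Then $s_i$ is a fixed state $s$. Also, $s_j$ is a fixed measurable function of $s_{i+1}=P(s,a,e^s_{i+1})$, where $a=\pi(s)+\varepsilon_i$. So (2) expresses $b^\top a$ as a function of $P(s,a,e^s_{i+1})$. Since the plant is lossy, $b=0$. Hence
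$$
R_j=\varepsilon_j+\alpha_j(s_0)\qquad(0\le j\le t). \tag{9}
$$
Since $t\ge\tau$, we have $\mathbb E[\varepsilon_t\mid s_0]=0$. Condition (C3) gives $\alpha_t(s_0)=0$, so $R_t=\varepsilon_t$. The TAB Criterion thus implies validity, and Theorem 1 gives the converse.

For Remark 1, the proof that $\pi$ satisfies (C1) and (C3) did not use Assumption 1. Equation (8) at $j=1$ uses only (C1), and shows that $\delta(s_1)$ is a function of $(s_0,\varepsilon_0)$. Given these variables, $s_1$ has a positive density, so $\delta$ is almost everywhere constant. Since $s_t$ has a density, (C3) makes the constant zero. ∎

### A.5 Proof of Lemma 3

Property (F) gives a uniqueness principle:

**(U)** If $Z+\sum_{i=0}^{n-1}M_i\varepsilon_i=0$, with $Z$ and all $M_i$ measurable with respect to $\mathcal G_0$, then $Z$ and all $M_i$ vanish.

*Step 1: the coefficients are constant.* Shift (2), at index $n+m$, back by $m$ steps:
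$$
\delta(s_n)=\alpha_{n+m}(s_{-m})+\sum_{i=-m}^{n-1}C_{n+m,i+m}(s_{-m})\,\varepsilon_i.
$$
Compare this with (2) at index $n$. By (U), $C_{n,i}(s_0)=C_{n+m,i+m}(s_{-m})$ for $0\le i<n$. So $C_{n,i}(s_0)$ is $\mathcal G_{-m}$-measurable for every $m$, up to null sets. By Kolmogorov's zero–one law it is a constant $C_{n,i}$. In particular, $\alpha_n(s_0)$ is square-integrable.

Comparing the remaining terms for $m=1$, and shifting forward, gives
$$
\alpha_n(s_1)=\alpha_{n+1}(s_0)+C_{n+1,0}\,\varepsilon_0. \tag{10}
$$

*Step 2: a finite-dimensional space.* Let $V$ be the complex span of the coordinates of all $\alpha_n$, in $L^2$ of the law of $s_0$. It is nonzero because $\alpha_0=\delta$. Choose $n_0\ge\tau$ with $\mathbb E[\delta(s_n)\mid\mathcal H_0]=0$ for all $n\ge n_0$. For these $n$, conditioning (2) on $\mathcal H_0$ gives
$$
\alpha_n(s_0)=-\sum_{i=0}^{\tau-1}C_{n,i}\,\mathbb E[\varepsilon_i\mid\mathcal H_0].
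$$
The coordinates of these $\alpha_n(s_0)$ all lie in the span of $p\tau$ fixed random variables. Hence $\dim V\le p(n_0+\tau)$.

*Step 3: an eigenvector.* By (10), for each $\varphi\in V$ there are $T\varphi\in V$ and $b\in\mathbb C^p$ with
$$\varphi(s_1)=(T\varphi)(s_0)+b^\top\varepsilon_0.$$
They are unique by (U), so $T:V\to V$ is linear. An eigenvector of $T$ satisfies the first identity in (3).

For $m\ge n_0$, the variable $\alpha_n(s_m)=\delta(s_{m+n})-\sum_{i<n}C_{n,i}\varepsilon_{m+i}$ has conditional mean zero given $\mathcal H_0$. So every element of $V$ satisfies the second identity in (3). ∎

### A.6 Proof of Theorem 3 and Corollary 1

Let $l$ be admissible. By Lemma 2, $\delta=\pi-l$ is an affine read-out. It is square-integrable, and (C3) gives $\mathbb E[\delta(s_n)\mid\mathcal H_0]=0$ for large $n$. If there is no forgetful linear mode, Lemma 3 forces $\delta(s_0)=0$. Then $R_t=\varepsilon_t$, and with Theorem 1 this proves the assertion about validity.

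Conversely, let $\varphi$ be a forgetful linear mode. Multiplying by $\mathrm i$ if necessary, assume $\operatorname{Re}\varphi$ is not almost surely zero. Put $\delta=(\operatorname{Re}\varphi,0,\dots,0)$. Iterating (3) shows that $\delta$ is an affine read-out. So $\pi-\delta$ satisfies (C1) and (C2) by Lemma 2, and (C3) by (3). It is a second admissible policy.

For Corollary 1, we have $R_j=\varepsilon_j$ in the stationary case. In the episodic case we have (9), and $R_t=\varepsilon_t$ is centered and independent of $s_0$. In both cases $\mathbb E[R_tR_{t-m}^\top]=\Gamma_m$, which vanishes for $m>\tau$. ∎

### A.7 Proof of Proposition 1

(a) If $b=0$, then $\varphi(s_n)$ is $\mathcal H_0$-measurable. It equals its conditional mean, which is zero, a contradiction.

Let $\mu_j=\mathbb E[\varphi(s_j)\varepsilon_0^\top]$. This vanishes for $j\le-\tau$, because $\varepsilon_0$ is independent of $\mathcal G_{-\tau}$. It vanishes for large $j$ by (3), because $\varepsilon_0$ is $\mathcal H_1$-measurable. Also $\mu_{j+1}-\lambda\mu_j=b^\top\Gamma_j$. If $\lambda\ne0$, multiply by $\lambda^{-j}$ and sum over $j\in\mathbb Z$. The left side telescopes to zero, so $b^\top\Phi(\lambda)=0$.

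(b) Fix a typical state $s$. By (F), for almost every $(a,e)$,
$$\varphi(P(s,a,e))=\lambda\varphi(s)+b^\top(a-\pi(s)).$$
The real or the imaginary part of this identity shows that the plant is not lossy.

(c) Fix typical $s_0$ and $e^s_{1:d+1}$. Up to additive constants,
$$s_{d+1}=\sum_{i=0}^dA^iB\varepsilon_{d-i},\qquad \varphi(s_{d+1})=\sum_{i=0}^d\lambda^ib^\top\varepsilon_{d-i}.$$
By (F), the second linear map is Lebesgue-almost everywhere a function of the first. Translating by a vector in the kernel of the first shows that the second vanishes on that kernel. Hence there is $c\in\mathbb C^d$ with $\lambda^ib^\top=c^\top A^iB$ for $0\le i\le d$. The Cayley–Hamilton theorem gives $\det(\lambda I-A)\,b^\top=0$, and $b\neq0$.

(d) Fixing a typical $s_0$ in (3) shows that $\varphi(s)=c^\top s+c_0$ almost everywhere, with $c^\top=b^\top B^{-1}\ne0$. By (F), the stationary law of the state is equivalent to Lebesgue measure. Substituting this form of $\varphi$ into (3) proves the claim. ∎

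### A.8 Proof of Theorem 4

Given $\mathcal G_0$, the map from $u_{0:n}$ to $\varepsilon_{0:n}$ is affine and unit triangular, so (F) holds. The field $\mathcal H_j$ determines all earlier $\varepsilon_i$, and hence all earlier $u_i$. It is independent of $u_j$. Thus $w_j=u_j$, and $l=\pi$ proves necessity.

Conversely, suppose $l$ has the stated representation. By stationarity, $\delta(s_n)$ is a fixed finite linear combination of $u_{n-1},u_{n-2},\dots$ It is therefore square-integrable, and $\mathbb E[\delta(s_n)\mid\mathcal H_0]=0$ for large $n$. Solving the triangular system for $u_{0:n-1}$ gives
$$\delta(s_n)=Z_n+\sum_{i=0}^{n-1}C_{n,i}\varepsilon_i,$$
with constant matrices $C_{n,i}$ and a $\mathcal G_0$-measurable $Z_n$.

This identity and (1) also express $Z_n$ as a measurable function $g(s_0,\varepsilon_{0:n-1},e^s_{1:n})$. Let $\nu$ be the product of the standard Gaussian law on $\mathbb R^{pn}$ and the law of $e^s_{1:n}$. Given $\mathcal G_0$, the last two arguments of $g$ have a law equivalent to $\nu$. Hence $g(s_0,\cdot)=Z_n$ holds $\nu$-almost everywhere, and $Z_n=\int g(s_0,\cdot)\,d\nu$ is a function of $s_0$.

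So $\delta$ is an affine read-out. Lemma 3 gives $\delta(s_0)=0$. Thus $R_t=\varepsilon_t$, and $s_k$ is valid. ∎

### A.9 Proof of Theorem 5

Assume (a). Admissibility depends only on the trajectory law. By Theorem 1, the policy of any model in (b) is admissible, and by Theorem 3 it equals $\pi$ almost surely. The two noise processes then have the same law, which gives (b).

Now let $\varphi$ be a forgetful linear mode. We construct another noise process $\eta$. Write $\mathsf L$ for the lag operator. On the unit circle, $\Phi\ge\operatorname{Var}(e^a)>0$.

*Case $\lambda=0$.* Here $\varepsilon_{j-1}=\varphi(s_j)/b$. Put $\eta_j=\varepsilon_j+\varepsilon_{j-1}/2$. Its largest nonzero covariance lag is $\tau^*+1$, and $\varepsilon_j=\sum_{i\ge0}(-1/2)^i\eta_{j-i}$.

*Case $\lambda\ne0$.* Proposition 1(a) gives $\Phi(\lambda)=0$, so $|\lambda|\ne1$. The stationary process $y_j=\varphi(s_{j+1})/b$ satisfies $y_j=\lambda y_{j-1}+\varepsilon_j$. Iterate backward if $|\lambda|<1$ and forward otherwise. This expresses $y$ as an $L^2$-convergent linear series in $\varepsilon$.

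- If $\lambda$ is real, put $\eta=y$ and $Q(z)=1-\lambda z$. Then $\eta_j-\varepsilon_j=\lambda y_{j-1}$.
- Otherwise, put $\eta=\operatorname{Im}(\lambda y)/\operatorname{Im}\lambda$ and $Q(z)=(1-\lambda z)(1-\bar\lambda z)$. Then $\eta_j-\varepsilon_j=\operatorname{Im}(\lambda^2y_{j-1})/\operatorname{Im}\lambda$.

In both subcases $\varepsilon=Q(\mathsf L)\eta$. By (3), $\eta$ has finitely many nonzero autocovariances. Let $\Phi_\eta$ be their generating function. From $\Phi(z)=Q(z)Q(1/z)\Phi_\eta(z)$, the largest nonzero lag of $\eta$ is $\tau^*-\deg Q$.

In every case, $\eta_j=\varepsilon_j+\delta(s_j)$ for a real measurable $\delta$. The process $\eta$ is centered, Gaussian and independent of $e^s$. Its spectral density is a strictly positive trigonometric polynomial. Subtract a small positive constant and apply the Fejér–Riesz factorization. This shows that $\eta$ has the law of a finite Gaussian moving average plus independent nondegenerate Gaussian white noise. It therefore has the form in (1) and satisfies Assumption 1.

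Moreover, $\varepsilon_j$ is a function of $(\eta_i)_{i\le j}$, so $s_j$ is a function of $(\eta_i,e^s_{i+1})_{i<j}$. The policy $\pi-\delta$ and the noise $\eta$ thus define a stationary model with the same plant and trajectory law, but a different $\tau^*$. ∎

### A.10 Proof of Theorem 6

Suppose $s_k$ is valid. Then $\Delta_k(\pi)=0$. Each $V_m$ depends on at most three means of variables with modulus at most one, and is 1-Lipschitz in each. Hence $\mathbb E\widehat\Delta_k(\pi)\le3/\sqrt N$, and changing one episode changes $\widehat\Delta_k(\pi)$ by at most $6/N$. The bounded-differences inequality (McDiarmid, 1989) gives
$$\mathbb P\big(\widehat\Delta_k(\pi)>3/\sqrt N+x\big)\le e^{-Nx^2/18}.$$
This proves the level bound. With $\alpha=N^{-2}$, the Borel–Cantelli lemma shows that $s_k$ is eventually accepted.

Next suppose $\Delta_k(l)=0$ for some $l\in\Pi$. Martingale convergence along dyadic partitions gives
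$$|\mathbb E[e^{\mathrm i\omega\cdot R_{0:t}}\mid s_0]|\le Ke^{-c|\omega|^2}$$
for rational $\omega$, and continuity extends this to all $\omega$. So (C2) holds. The variables in each of the three listed pairs are also independent. The states $s_{1:j}$ are functions of $(s_0,R_{0:j-1},e^s_{1:j})$, so independence in the first pair gives (C1).

Thus (9) holds. Both $R_t$ and $\varepsilon_t$ are independent of $s_0$. Distinct translates of a probability law are distinct, so $\alpha_t(s_0)$ is constant. Independence in the third pair now shows that $s_k$ is valid.

If $s_k$ is invalid, it follows that $\Delta_k>0$ on $\Pi$. By dominated convergence $\Delta_k$ is continuous, so its minimum on $\Pi$ is positive. Each integrand is bounded and continuous in $l$ on a compact metric space. The uniform strong law of large numbers, with the summable weights $2^{-m}$, gives $\sup_\Pi|\widehat\Delta_k-\Delta_k|\to0$ almost surely. The threshold tends to zero, so $s_k$ is eventually rejected. There are finitely many candidates, which proves consistency.

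For valid $s_k$, the same uniform convergence shows that every limit point $l$ of the minimizers has $\Delta_k(l)=0$. By the argument above, $l(s_t)-\pi(s_t)$ is constant. ∎
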